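# Interior Detection and Denoising under Unknown Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal M\subset\mathbb R^d$ be a smooth compact manifold, possibly of full dimension, whose points are observed with additive noise. We ask whether the presence of interior points can be decided when the noise is only known to be symmetric. We first show that it can, and that $\mathcal M$ itself is determined, under an explicit geometric condition. The condition involves a single direction and holds on an open dense set of models. For uniform laws on positively curved convex bodies and their boundaries it is also necessary. We then study the accuracy of the reconstruction. If the model is analytic and the condition holds in a dense set of directions, the Hausdorff error is $n^{-1/2+\varepsilon}$ for a nonparametric family of noises that includes the uniform law on any ellipsoid.

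## 1 Introduction

Data in $\mathbb R^d$ often have fewer degrees of freedom than coordinates. The most basic way to check this is to ask whether their support $\mathcal M$ has interior points. Aaron, Cholaquidis & Cuevas [1] answered the question by peeling a union of balls centred at the sample, and Picado & Oliveira [17] extended the method to dependent samples. Both papers also let the sample spread over a parallel set $B(\mathcal M,R)$. The radius $R$ must then be given, which [17] singles out as the obstacle to using the method on real data. Removing it requires further structure, since $B(\mathcal M,R)$ is also a parallel set of the solid $B(\mathcal M,R/2)$.

We use the additive model $Y=X+Z$, where $X$ has support $\mathcal M$ and $Z$ is independent of $X$. Genovese, Perone-Pacifico, Verdinelli & Wasserman [12] and Fefferman, Ivanov, Lassas & Narayanan [9] obtained logarithmic rates for Gaussian $Z$. Gassiat, Le Corff & Lehéricy [11] showed that the law of $Z$ may be unknown if $Z$ splits into independent blocks of coordinates. In that setting, which excludes noise uniform on a ball, Capitao-Miniconi, Gassiat & Lehéricy [5] estimate supports at a logarithmic rate, and Capitao-Miniconi & Gassiat [4] estimate the radius of a sphere at an almost parametric rate. On the line, Delaigle & Hall [7] treat unknown symmetric noise through the phase of the characteristic function, assuming that $X$ has no symmetric summand. A discrete counterpart is the reconstruction from phase of Hayes, Lim & Oppenheim [14].

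Here we assume only that $Z$ and $-Z$ have the same law. The noise may be anisotropic, much larger than $\mathcal M$, and without moments. We describe an open dense class of laws for $X$, containing manifolds of every dimension from $1$ to $d$, within which the law of $Y$ determines $\mathcal M$ (Theorem 3.1). This gives a consistent interior test, also for the dependent samples of [17] (Theorem 3.2). Theorem 4.1 gives rates, which are almost parametric when the characteristic function of the noise decays polynomially. We need more smoothness than [17], and we make no claim of computational efficiency.

The proof shows that if two such laws explain the same data, then the ratio of their characteristic functions is an even rational function on every line through the origin. A solid and its boundary differ by an odd power of the frequency, so they cannot be confused. Two ingredients have precedents. Complex zeros of Fourier transforms of convex bodies were studied by Kobayashi [16], and used by Bianchi [2] to recover a body from the modulus of its transform. The use of Hankel determinants to pass from some complex lines to all of them is borrowed from Sadullaev [19].

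## 2 Background

This section defines the model and states the known results on which we rely. Throughout, $d\ge2$ and $4d\le r\le\infty$.

**Definition 2.1.** A *manifold law* is a probability measure $\mu$ on a compact $d'$-dimensional $C^r$ submanifold $\mathcal M\subset\mathbb R^d$, $1\le d'\le d$, with a positive $C^{r-1}$ density $f$ with respect to the volume of $\mathcal M$. If $d'<d$, the manifold has no boundary. If $d'=d$, we call it a *solid*, and $f$ is positive and $C^{r-1}$ up to the boundary.

We do not assume connectedness. Let $S$ be the topological boundary of $\mathcal M$, so that $S=\mathcal M$ when $d'<d$. It is a closed manifold of dimension $s=\min(d',d-1)$. Put
$$p=s/2\quad\text{if }d'<d,\qquad p=s/2+1\quad\text{if }d'=d .$$

We say that $\mu_n\to\mu$ in $C^r$ if $\mu_n$ is the image of $u_n\mu$ under a map $T_n:\mathcal M\to\mathbb R^d$, where $T_n\to\mathrm{id}$ in $C^r$ and $u_n\to1$ in $C^{r-1}$. Open, dense and compact classes of laws refer to this convergence.

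**Definition 2.2.** For a unit vector $\theta$, let $H_x$ be the Hessian at $x\in S$ of the height function $x\mapsto\theta\cdot x$ on $S$. The direction $\theta$ is *Morse* if $H_x$ is invertible at every critical point. We then denote the critical points by $x_1,\dots,x_m$, and their *heights* and *weights* by
$$h_j=\theta\cdot x_j,\qquad w_j=f(x_j)\,|\det H_{x_j}|^{-1/2}.$$

Let $\mathcal N$ be the unit normal bundle of $S$, a compact manifold of dimension $d-1$. The Morse directions are the regular values of the Gauss map $(x,\theta)\mapsto\theta$ on $\mathcal N$. They therefore form an open set of full measure, on which each $x_j(\theta)$ is locally a submersion into $S$. If $h_j$ is extended homogeneously with degree one, then
$$\nabla h_j(\theta)=x_j(\theta).\tag{1}$$
In particular, the heights are distinct for almost every $\theta$.

**Definition 2.3.** A Morse direction is *lopsided* if either

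(a) $m\ge3$ and no two of the segments $[x_i,x_j]$, $i<j$, are parallel, or

(b) $m=2$ and $w_1\ne w_2$.

A manifold law is *lopsided* if it has at least one lopsided direction.

**Proposition 2.1.** *The lopsided directions of a law form an open set. For every nonempty open set $U$ of directions, the laws with a lopsided direction in $U$ form an open dense class.*

Proof: Both openness statements follow from the implicit function theorem. For density, choose a Morse direction in $U$. If $m=2$ and $w_1=w_2$, multiply $f$ by $e^u$, where $u$ is a small polynomial with $u(x_1)\neq u(x_2)$, and normalize.

If $m\ge3$, choose small vectors $v_j$ such that the points $x_j+v_j$ satisfy (a). Take polynomials $P_j$ with $P_j(x_i)=\delta_{ij}$ and $\nabla P_j(x_i)=0$, and transport $\mu$ by $x\mapsto x+\sum_jP_j(x)v_j$. The direction remains Morse, and its critical points are the $x_j+v_j$. $\Box$

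These perturbations can be applied in turn to a countable base of sets $U$. Make each one so small on a large ball of $\mathbb C^d$ that the process converges and the earlier lopsided directions survive. Thus every law is a limit of laws whose lopsided directions are dense, and these are analytic if the original law is.

We write $\varphi_\mu(\zeta)=\int e^{i\zeta\cdot x}d\mu(x)$. For compactly supported $\mu$ this is an entire function of exponential type on $\mathbb C^d$.

**Proposition 2.2.** *Let $\theta$ be Morse. As $t\to+\infty$, locally uniformly in $\zeta\in\mathbb C^d$,*
$$t^p\varphi_\mu(t\theta+\zeta)=\sum_jA_je^{ith_j}e^{i\zeta\cdot x_j}+o(1).\tag{2}$$
*If $d'<d$, then $A_j=(2\pi)^{s/2}w_je^{i\pi\sigma_j/4}$, where $\sigma_j$ is the signature of $H_{x_j}$. For a solid with outer normal $\mathbf n$, this value is divided by $i\,\theta\cdot\mathbf n(x_j)=\pm i$.*

Proof: For $d'<d$ this is the stationary phase formula [15, Theorems 7.7.1 and 7.7.5] with amplitude $u=fe^{i\zeta\cdot x}$. For a solid, use
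$$\int_{\mathcal M}ue^{it\theta\cdot x}=\frac1{it}\int_Su\,(\theta\cdot\mathbf n)\,e^{it\theta\cdot x}-\frac1{it}\int_{\mathcal M}(\partial_\theta u)\,e^{it\theta\cdot x}$$
$d$ times, and apply the formula to the integrals over $S$. The assumption $r\ge4d$ allows expansions with remainder $O(t^{-d})$, and $d>p$. $\Box$

The next three results are due to Hadamard [13], Brudnyi & Ganzburg [3] and Fu [10], respectively. For the last one see also Rataj & Zähle [18].

**Theorem 2.1.** *A meromorphic function on $\mathbb C$, equal to $\sum_ka_kz^k$ near $0$, has at most $N$ poles, counted with multiplicity, if and only if $|\det(a_{k+i+j})_{0\le i,j\le N}|^{1/k}\to0$ as $k\to\infty$.*

**Theorem 2.2.** *If $E$ is a subset of positive measure of a ball $B\subset\mathbb R^d$, then every real polynomial $P$ of degree at most $K$ satisfies $\sup_B|P|\le(4d|B|/|E|)^K\sup_E|P|$.*

**Theorem 2.3.** *Let $T$ be a compactly supported integral $(d-1)$-current without boundary in $\mathbb R^d\times\mathbb S^{d-1}$. If its contractions with the contact form $\theta\cdot dx$ and with the volume form of $\mathbb S^{d-1}$ both vanish, then $T=0$.*

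**Note:** We use two standard facts about analytic sets in $\mathbb C^d$ (see Chirka [6]): compact ones are finite, and the maximum principle holds on irreducible ones. The letters $c$ and $C$ denote positive constants that may change from line to line, and $d_H$ is the Hausdorff distance.

## 3 Interior Detection

The observations have law $\mu*\rho$, where $\rho$ is an unknown symmetric probability measure. Some assumption on $\rho$ is unavoidable, because $\mu_1*\mu_2=\mu_2*\mu_1$ for any two laws. The following examples explain the assumptions on $\mu$.

**Example 3.1.** If $\mu_1$ and $\mu_2$ are both symmetric, each is an admissible noise for the other. In particular, the uniform laws on the circle and on the ring simulated in [17] cannot be told apart in this model.

**Example 3.2.** Asymmetry is not enough if the density may vanish on the boundary. Let $\mathcal M$ be any smooth connected solid. Let $u$ be its first Dirichlet eigenfunction, with eigenvalue $\lambda$ and integral one, extended by zero. By Green's formula, $\nu=u+\Delta u/\lambda$ is the probability measure on $S$ with density $|\nabla u|/\lambda$. If $g$ is a centred Gaussian density with covariance $(d/\lambda)I$, then $g+\Delta g/\lambda$ is also a symmetric probability density, and
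$$\nu*g=u*(g+\Delta g/\lambda).$$
So the solid and its boundary generate the same observations.

### 3.1 Identifiability

**Theorem 3.1.** *Let $\mu_1,\mu_2$ be lopsided laws, with supports $\mathcal M_1,\mathcal M_2$ of any dimensions. If $\varphi_{\mu_1}\overline{\varphi_{\mu_2}}$ is real near the origin of $\mathbb R^d$, then $\mathcal M_1=\mathcal M_2$. In particular, this holds whenever $\mu_1*\rho_1=\mu_2*\rho_2$ for some symmetric $\rho_1,\rho_2$.*

The second assertion follows from the first, since $\varphi_{\rho_1}$ and $\varphi_{\rho_2}$ are positive near the origin. We prove the first after four lemmas. By analytic continuation, its hypothesis says that the meromorphic function $a=\varphi_{\mu_2}/\varphi_{\mu_1}$ is real on $\mathbb R^d$ and even:
$$a(\zeta)=\frac{\varphi_{\mu_2}(\zeta)}{\varphi_{\mu_1}(\zeta)}=\frac{\varphi_{\mu_2}(-\zeta)}{\varphi_{\mu_1}(-\zeta)}.\tag{3}$$
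For a direction $\theta$ and $z\in\mathbb C$, put $a_\theta(z)=\varphi_{\mu_2}(z\theta)/\varphi_{\mu_1}(z\theta)$.

**Lemma 3.1.** *If $\theta$ is Morse for $\mu$, the zeros of $z\mapsto\varphi_\mu(z\theta)$ lie in a horizontal strip.*

Proof: Let $h=\min_jh_j$ and $G(z)=(z+i)^pe^{-izh}\varphi_\mu(z\theta)$. In the upper half-plane $|G(z)|\le|z+i|^p$, and $G$ is bounded on $\mathbb R$ by (2). By the Phragmén–Lindelöf principle $G$ is bounded, so it is the Poisson integral of its boundary values.

When $h_j=h$ we have $\sigma_j=s$ and, for a solid, $\theta\cdot\mathbf n(x_j)=-1$. Hence $A_j=|A_j|e^{i\pi p/2}$. The sum $A$ of these coefficients is therefore nonzero and satisfies $e^{i\pi p}\bar A=A$.

Apply (2) for $t\to+\infty$ and its conjugate for $t\to-\infty$. It follows that, on $\mathbb R$, the function $G-A$ is a linear combination of the functions $1_{\{\pm t>0\}}e^{it(h_j-h)}$ with $h_j>h$, plus a bounded function vanishing at infinity. The Poisson integral of each of these tends to zero as $\operatorname{Im}z\to\infty$, uniformly in $\operatorname{Re}z$; for the oscillating terms, integrate by parts. So $G(z)\ne0$ for large $\operatorname{Im}z$. Replacing $\theta$ by $-\theta$ handles the lower half-plane. $\Box$

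**Lemma 3.2.** *Let $\theta$ be lopsided, let $c_j\in\mathbb C$ satisfy $|c_j|=|A_j|$, and put*
$$E(\zeta)=\sum_jc_je^{i\zeta\cdot x_j},\qquad E^*(\zeta)=\sum_j\bar c_je^{-i\zeta\cdot x_j}.$$
*There is a two-dimensional subspace $V\subset\mathbb R^d$, with complexification $V_{\mathbb C}$, such that for every $\zeta_0\in\mathbb C^d$ the common zeros of $E$ and $E^*$ in $\zeta_0+V_{\mathbb C}$ are isolated.*

Proof: In case (b), at a common zero $|c_2/c_1|$ would equal both $e^{\operatorname{Im}\zeta\cdot(x_1-x_2)}$ and its inverse. Since $|c_1|\ne|c_2|$, there are no common zeros.

In case (a), choose $V$ so that the projections on $V$ of the vectors $x_i-x_j$, $i<j$, are pairwise linearly independent. Almost every $V$ has this property. For a unit vector $v\in V$, at most one pair of the numbers $v\cdot x_j$ can then coincide. As $m\ge3$, the largest or the smallest of these numbers is separated from all the others. By compactness, the gap is bounded below uniformly in $v$.

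Hence, if $\operatorname{Im}(\zeta-\zeta_0)=Rv$ with $R$ large, a single term dominates in $E$ or in $E^*$. The common zeros in $\zeta_0+V_{\mathbb C}$ thus have bounded imaginary parts. Let $u_1,u_2$ be the coordinates of $\zeta-\zeta_0$ in a real basis of $V$. On any irreducible component of the common zero set, $e^{-u_1^2-u_2^2}$ tends to zero at infinity. It attains its maximum modulus there, so it is a nonzero constant. The component is therefore compact, and is a point. $\Box$

**Lemma 3.3.** *If (3) holds and $\theta$ is lopsided for $\mu_1$, then $a_\theta$ has finitely many poles.*

Proof: Suppose that there are poles $z_k\to\infty$. By Lemma 3.1 and evenness, we may pass to a subsequence and assume that
$$t_k=\operatorname{Re}z_k\to+\infty,\qquad \operatorname{Im}z_k\to y,\qquad A_je^{it_kh_j}\to c_j .$$
By (2) and the identity $\varphi_{\mu_1}(-\zeta)=\overline{\varphi_{\mu_1}(\bar\zeta)}$, we have, locally uniformly in $\zeta$,
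$$t_k^p\varphi_{\mu_1}(z_k\theta+\zeta)\to E(iy\theta+\zeta),\qquad t_k^p\varphi_{\mu_1}(-z_k\theta-\zeta)\to E^*(iy\theta+\zeta).$$
Lemma 3.2 gives a sphere $\Sigma\subset V_{\mathbb C}$, centred at $0$, on which the two limits have no common zero. For large $k$, the two denominators in (3) then have no common zero on $z_k\theta+\Sigma$.

Let $\Pi\subset\mathbb C^d$ be the set where $a$ is not holomorphic. We have shown that $\Pi$ misses $z_k\theta+\Sigma$, while it contains $z_k\theta$. The part of $\Pi\cap(z_k\theta+V_{\mathbb C})$ inside this sphere is thus a nonempty compact analytic set, hence finite. But $\Pi$ is locally the zero set of one holomorphic function, and a holomorphic function of two variables has no isolated zeros. This is a contradiction. $\Box$

**Lemma 3.4.** *If $a_\theta$ has finitely many poles for all $\theta$ in a nonempty open set of directions, then the same is true for every direction.*

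Proof: Near the origin write $a=\sum_ka_k$, where $a_k$ is a real homogeneous polynomial of degree $k$. The determinant
$$P_{k,N}=\det(a_{k+i+j})_{0\le i,j\le N}$$
is a homogeneous polynomial of degree $(N+1)(k+N)$. By Theorem 2.1, there is an $N$ such that $|P_{k,N}|^{1/k}\to0$ on a set of directions of positive measure. By Egorov's theorem we may assume that the convergence is uniform on this set. It is then uniform on the cone over this set in the unit ball. Theorem 2.2 extends it to the whole ball, and Theorem 2.1 concludes. $\Box$

Proof of Theorem 3.1: Apply Lemmas 3.3 and 3.4 to $a$, and then to $1/a$ with the two laws exchanged. Every $a_\theta$ has finitely many poles and zeros. As a quotient of functions of exponential type, it is a rational function times $e^{cz}$, by Hadamard's factorization theorem. Since it is even, the exponential factor is absent. Therefore
$$a_\theta(t)\sim\kappa t^{2l}\quad(t\to\infty),\qquad\text{with }\kappa\ne0\text{ and }l\in\mathbb Z .$$

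Let $\Theta$ be the set of directions that are Morse, with distinct heights, for each of the two laws. It is open and has full measure. For $\theta\in\Theta$, let $E_1(t)$ and $E_2(t)$ be the sums in (2) at $\zeta=0$. Then
$$E_2(t)+o(1)=\kappa\,t^{2l+p_2-p_1}\big(E_1(t)+o(1)\big).$$
A nonzero trigonometric sum is bounded and does not tend to zero. Consequently
$$p_1-p_2=2l\qquad\text{and}\qquad E_2=\kappa E_1.\tag{4}$$

So the two laws have the same heights throughout $\Theta$. By (1) they have the same critical points. Each $x_j(\cdot)$ is an open map into both $S_1$ and $S_2$, so these manifolds coincide near $x_j(\theta)$. In particular $s_1=s_2$, whence $|p_1-p_2|\le1$. By (4) this difference is even, so it is zero. Thus $\mathcal M_1$ and $\mathcal M_2$ have the same dimension.

Flat parts of $S_i$ need not be approached by these critical points, so one step remains. Orient $\mathcal N_i$ as the boundary of a thin tube around $S_i$, and let $T$ be the current $\mathcal N_1-\mathcal N_2$. It has no boundary, and the contact form vanishes on both bundles. By the area formula, its contraction with the volume form of the sphere, evaluated at a test function $\psi$, equals
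$$\int_\Theta\Big(\sum_{(x,\theta)\in\mathcal N_1}\pm\psi(x,\theta)-\sum_{(x,\theta)\in\mathcal N_2}\pm\psi(x,\theta)\Big)d\theta,$$
where the signs are those of the Jacobians of the Gauss maps. The two manifolds coincide near each point involved, so the sums cancel. Theorem 2.3 gives $T=0$, hence $S_1=S_2$. A solid is determined by its boundary, so $\mathcal M_1=\mathcal M_2$ in all cases. $\Box$

### 3.2 Deciding from a sample

Let $Y_1,\dots,Y_n$ each have law $\mu*\rho$. We assume that their joint law is at most $1+\alpha_n$ times the product of the marginals, where $\log(1+\alpha_n)=o(n)$. The first requirement is the upper half of the condition $\mathcal{AI}(\alpha_n)$ of [17], and independent samples have $\alpha_n=0$.

Let $\|\cdot\|_*$ be the $L^2$ norm for the probability density on $\mathbb R^d$ proportional to $(1+|\xi|)^{-d-1}$. Put
$$\varphi_n(\xi)=\frac1n\sum_{k=1}^ne^{i\xi\cdot Y_k},\qquad D_n(\nu)=\|\operatorname{Im}(\varphi_n\overline{\varphi_\nu})\|_*,\qquad \eta_n=\frac{1+\sqrt{2\log(n^2(1+\alpha_n))}}{\sqrt n}.$$
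Like the criterion of [7], $D_n$ compares phases and involves no candidate for the noise.

Fix nonempty compact classes $\mathcal K_1\subset\mathcal K_2\subset\cdots$ of lopsided laws. For finite $r$, they can be chosen to cover *all* lopsided laws of class $C^{r+1}$. Indeed, bound by an integer the radius of $\mathcal M$ about the origin, the inverse reach of $S$, the function $1/f$, and the derivatives of the local graphs of $S$ and of $f$, up to orders $r+1$ and $r$ respectively. By the Arzelà–Ascoli theorem the resulting class has compact, metrizable closure. Its lopsided members form an open subset, hence a countable union of compact sets. For $r=\infty$, factorial bounds on the derivatives cover all analytic lopsided laws in the same way.

**Algorithm 3.1.**

1. Find the least $j\le n$ such that $\min_{\mathcal K_j}D_n\le\eta_n$. If there is none, take $j=n$.
2. Let $\widehat\mu_n$ be a measurable minimizer of $D_n$ over $\mathcal K_j$, and let $\widehat{\mathcal M}_n$ be its support.
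3. Decide that $\mathcal M$ has interior points if and only if $\widehat{\mathcal M}_n$ is a solid.

**Theorem 3.2.** *Let $\rho$ be any symmetric law and let $\mu\in\bigcup_j\mathcal K_j$. Then:*

1. *With probability one, $d_H(\widehat{\mathcal M}_n,\mathcal M)\to0$ and $\widehat{\mathcal M}_n$ is eventually diffeomorphic to $\mathcal M$. In particular, the decision is eventually correct.*
2. *If all the classes equal one class $\mathcal K$, there is $c=c(\mathcal K,\rho)>0$ such that $P(\dim\widehat{\mathcal M}_n\ne d')\le e^{-cn}$ for large $n$, uniformly in $\mu\in\mathcal K$.*

Proof: Put $W_n=\|\varphi_n-\varphi_\mu\varphi_\rho\|_*$ and $D(\nu)=\|\varphi_\rho\operatorname{Im}(\varphi_\mu\overline{\varphi_\nu})\|_*$. Then $|D_n-D|\le W_n$ and $D(\mu)=0$. Under independence $EW_n\le n^{-1/2}$, and changing one observation changes $W_n$ by at most $2/n$. The bounded differences inequality and the assumption on the joint law give
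$$P(W_n>n^{-1/2}+u)\le(1+\alpha_n)e^{-nu^2/2}.\tag{5}$$

1. By (5) and the Borel–Cantelli lemma, $W_n\le\eta_n$ eventually, almost surely. If $\mu\in\mathcal K_J$, it follows that eventually
$$\widehat\mu_n\in\mathcal K_J\qquad\text{and}\qquad D(\widehat\mu_n)\le2\eta_n\to0.\tag{6}$$
Every subsequence of $\widehat\mu_n$ thus has a further subsequence converging in $C^r$ to a lopsided law $\nu$ with $D(\nu)=0$. Since $\varphi_\rho>0$ near the origin, Theorem 3.1 shows that $\nu$ has support $\mathcal M$. Both claims follow.

2. The pairs $(\mu,\nu)\in\mathcal K^2$ of different dimensions form a compact set. By Theorem 3.1, $D(\nu)$ is bounded below on it by some $\Delta>0$. A wrong dimension implies $\Delta\le D(\widehat\mu_n)\le2W_n$, and (5) applies. $\Box$

## 4 Denoising

We now measure how accurately the same algorithm recovers $\mathcal M$. In this section $r=\infty$. The rate depends on the decay of $\varphi_\rho$, which we describe in a way that allows zeros.

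**Definition 4.1.** The noise has *polynomial decay* if there is $b\ge0$ such that, for every $\ell>0$,
$$\inf_{\xi\in\mathbb R^d}(1+|\xi|)^{2b}\int_{B(\xi,\ell)}|\varphi_\rho|^2>0 .$$

Examples are the uniform laws on centred ellipsoids ($b=(d+1)/2$) and boxes ($b=d$), and the Laplace law with density proportional to $e^{-|z|}$ ($b=d+1$).

**Theorem 4.1.** *In the setting of Theorem 3.2, let $v_n=(\log(1/\eta_n))^{-A}$ for any $A>0$. If the noise has polynomial decay, one may instead take $v_n=\eta_n^{1-\varepsilon}$ for any $\varepsilon\in(0,1)$. With probability one:*

1. *For almost every lopsided direction of $\mu$, each of its critical points is eventually within $v_n$ of $\partial\widehat{\mathcal M}_n$.*
2. *If $S$ and $f$ are analytic and the lopsided directions of $\mu$ are dense, then eventually $d_H(\widehat{\mathcal M}_n,\mathcal M)\le v_n$.*

**Example 4.1.** For independent samples and polynomial decay, the error is at most $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$. The exponent $1/2$ cannot be improved in general, even for known noise. Under Laplace noise, translating $\mathcal M$ by $v$ changes the log-density of $Y$ by at most $|v|$, so the squared Hellinger distance is $O(|v|^2)$. Translations of size $n^{-1/2}$ therefore cannot be detected consistently.

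The proof needs two lemmas. Fix an outcome for which (6) eventually holds. It suffices to argue along an arbitrary subsequence on which $\widehat\mu_n$ converges in $C^\infty$. The limit has support $\mathcal M$, although we do not claim that its density is $f$. For large $n$,
$$\partial\widehat{\mathcal M}_n=\{x+g_n(x):x\in S\},$$
where $g_n$ is a normal vector field tending to zero in $C^\infty$. Put
$$F_n=\operatorname{Im}(\varphi_{\widehat\mu_n}\overline{\varphi_\mu}),\qquad \beta_n(\lambda)=\sup_{|\xi|\le\lambda}|F_n(\xi)|.$$
By (6), $\|\varphi_\rho F_n\|_*\le2\eta_n$. Also, $F_n$ is an average of functions $\sin(\xi\cdot y)$ with $|y|\le R$, for a fixed $R$.

**Lemma 4.1.** *For $\lambda$ larger than a constant, $\beta_n(\lambda)\le e^{\lambda^{d+1}}\eta_n+e^{-\lambda}$. Under polynomial decay, $\beta_n(\lambda)\le C\lambda^{b'}\eta_n$, where $b'=b+(d+1)/2$.*

Proof: On a fixed ball about the origin, $\varphi_\rho\ge1/2$. By Chebyshev's inequality, $|F_n|\le C\eta_n$ on half of that ball. The Taylor polynomial of $F_n$ of degree $K-1$ has error at most $(R|\xi|)^K/K!$. Applying Theorem 2.2 to this polynomial on $B(0,\lambda)$ gives
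$$\beta_n(\lambda)\le(C\lambda^d)^K(\eta_n+1/K!).$$
The first claim follows on taking $K$ to be a large constant times $\lambda^d$, rounded up.

For the second, let $B$ be the maximum of $|F_n(\xi)|(1+|\xi|)^{-b'}$, attained at $\xi_0$. Since $F_n$ has bounded spectrum, $F_n=F_n*k$ for a fixed Schwartz function $k$. Hence $|\nabla F_n(\xi)|\le CB(1+|\xi|)^{b'}$. For a small fixed $\ell$ we therefore have $|F_n|\ge B(1+|\xi_0|)^{b'}/2$ on $B(\xi_0,\ell)$. Definition 4.1 now gives $\|\varphi_\rho F_n\|_*\ge cB$, so $B\le C\eta_n$. $\Box$

For a Morse direction $\theta$ of $\mu$, let $q(\theta)$ be the largest $q\in[0,1]$ with the following properties:

- at every $x\in S$, the norm of the gradient of the height function plus $|\det H_x|$ is at least $q$;
- the numbers $0$ and $h_i-h_j$, $i\ne j$, are pairwise at least $q$ apart;
- if $m=2$, then $|w_1-w_2|\ge q$.

Put $q(\theta)=0$ for the other directions. The function $q$ is continuous on the Morse directions. In a lopsided direction the vectors $0$ and $x_i-x_j$, $i\ne j$, are distinct, so (1) shows that $q>0$ for almost every lopsided direction.

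**Lemma 4.2.** *For every $\varepsilon\in(0,1)$, the following holds if $L$ is large enough. Suppose that $n$ is large, $q=q(\theta)>0$ and*
$$\|g_n\|_{C^2}\le q^L/L.\tag{7}$$
*Then $\theta$ is Morse for $\widehat\mu_n$, with heights $h_j+\gamma_j$, where*
$$\gamma_j=\theta\cdot g_n(x_j)+O(q^{-2}\|g_n\|_{C^1}^2).\tag{8}$$
*Moreover, if $\gamma=\max_j|\gamma_j|$ is nonzero, then $\gamma^{1+\varepsilon}\le\beta_n(\gamma^{-\varepsilon})$.*

Proof: Fix an integer $N\ge(4p+4)/\varepsilon$. We write $O^*(\cdot)$ for a bound with constant $Cq^{-C}$, where $C$ may depend on $N$ but not on $n$, $\theta$ or $L$.

Wherever the gradient of the height function has norm at most $q/2$, we have $\|H_x^{-1}\|\le C/q$. By the inverse function theorem, a point where this norm is $u\le cq^2$ lies within $Cu/q$ of a critical point. Also, the critical points are at least $cq$ apart, so $m=O^*(1)$.

Pulled back to $S$, the height function of $\partial\widehat{\mathcal M}_n$ is $\theta\cdot x+\theta\cdot g_n(x)$. By (7), it has exactly one critical point within $C\|g_n\|_{C^1}/q$ of each $x_j$, and no others. This gives (8). The corresponding Hessians have equal signatures and comparable determinants. Hence the coefficients in (2) for $\widehat\mu_n$ are $\varrho_jA_j$, with real $\varrho_j\in[c,C]$.

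For both laws, Morse coordinates exist on balls of radius $cq^C$ and have derivatives $O^*(1)$ up to any fixed order. Outside the concentric balls of half that radius, the inverse norm of the gradient is $O^*(1)$. The stationary phase expansion in Proposition 2.2 can thus be continued to give, for $t\ge1$,
$$t^p\varphi_\mu(t\theta)=\sum_je^{ith_j}\Big(A_j+\sum_{l=1}^{N-1}A_{jl}t^{-l}\Big)+O^*(t^{-N}),$$
$$t^p\varphi_{\widehat\mu_n}(t\theta)=\sum_je^{it(h_j+\gamma_j)}\Big(\varrho_jA_j+\sum_{l=1}^{N-1}A'_{jl}t^{-l}\Big)+O^*(t^{-N}),$$
with all coefficients $O^*(1)$.

Let $\lambda=\gamma^{-2/N}$ and $t\in[\lambda,2\lambda]$, and substitute $e^{it\gamma_j}=1+it\gamma_j+O(t^2\gamma^2)$. Multiplying the second expansion by the conjugate of the first and taking imaginary parts, we obtain
$$t^{2p}F_n(t\theta)=\sum_\omega e^{it\omega}\Big(c_\omega t+\sum_{l=0}^{2N}c_{\omega l}t^{-l}\Big)+O^*(\lambda^2\gamma^2+\lambda^{-N}).\tag{9}$$
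Here $\omega$ runs over $0$ and the differences $h_j-h_k$, $j\ne k$. With the real numbers $b_j=\varrho_j\gamma_j$, the leading coefficients are
$$c_0=\sum_jb_j|A_j|^2,\qquad c_{h_j-h_k}=\tfrac12(b_j+b_k)A_j\bar A_k .$$

These coefficients control $\gamma$. Note that $|A_j|\ge c$. If $m\ge3$, each $b_j$ is recovered from the sums $b_j+b_k$ over a triangle containing $j$. If $m=2$, use
$$b_1(|A_1|^2-|A_2|^2)=c_0-(b_1+b_2)|A_2|^2$$
and $|w_1-w_2|\ge q$. In both cases $\gamma=O^*(\max_\omega|c_\omega|)$.

Choose $\chi\in C_c^\infty(1,2)$ with $\int u\chi(u)\,du=1$ and $\int u^{-l}\chi(u)\,du=0$ for $0\le l\le2N$. Integrate (9) against $\lambda^{-2}\chi(t/\lambda)e^{-it\omega}$. The terms of frequency $\omega$ contribute exactly $c_\omega$. The other frequencies are at least $q$ away, so they contribute $O^*(\lambda^{-N})$ after integration by parts. Therefore
$$\gamma\le C_1q^{-C_1}\big(\lambda^{2p}\beta_n(2\lambda)+\lambda\gamma^2+\lambda^{-N}\big)$$
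for some $C_1\ge1$.

The last two terms in the bracket add up to at most $2\gamma^{3/2}$. By (7) and (8), taking $L$ large ensures that $4C_1q^{-C_1}\le\gamma^{-1/N}$. These two terms can then be absorbed on the left, leaving $\gamma^{1+(4p+1)/N}\le\beta_n(\gamma^{-3/N})$. The choice of $N$ concludes. $\Box$

Proof of Theorem 4.1: Combine the two lemmas at $\lambda=\gamma^{-\varepsilon}$, with $L$ so large that $\gamma$ is small. For arbitrary noise this gives $\eta_n\ge\exp(-\gamma^{-(d+2)\varepsilon})$. Under polynomial decay it gives $\gamma^{1+(b'+1)\varepsilon}\le C\eta_n$. The $\varepsilon$ of Lemma 4.2 is arbitrary. So, for either choice of $v_n$, there are $\tau>0$ and $L$ such that, for large $n$,
$$\gamma\le v_n^{1+\tau}\quad\text{for every direction satisfying (7).}\tag{10}$$
We also use the interpolation inequality $\|u\|_{C^2}\le C_\kappa\|u\|_\infty^{1-\kappa}$, valid for every $\kappa\in(0,1)$ on bounded subsets of $C^\infty$.

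1. Let $q(\theta_0)>0$. For large $n$, (7) holds on a fixed neighbourhood of $\theta_0$. There the homogeneous extensions of the $\gamma_j$ are bounded in $C^\infty$. By (10) and interpolation, $|\nabla\gamma_j(\theta_0)|\le v_n$ eventually. By (1), $x_j(\theta_0)+\nabla\gamma_j(\theta_0)$ is a point of $\partial\widehat{\mathcal M}_n$.

2. On each component of $S$, a point farthest from the origin is a nondegenerate critical point for both radial directions. So every component of $\mathcal N$ contains a regular point of the Gauss map, and by analyticity the regular points are dense. The directions with $q>0$ are dense too. Hence the points $(x,\theta)$ with $q(\theta)>0$ are dense in $\mathcal N$, and by compactness
$$\Psi(u)=\inf_{z\in\mathcal N}\ \sup\{q(\theta):(x,\theta)\in\mathcal N,\ |(x,\theta)-z|\le u\}$$
is positive for every $u>0$.

   The function $\Psi$ is defined by a first-order formula from analytic functions on compact analytic manifolds, so it is globally subanalytic. A positive globally subanalytic function on $(0,1)$ exceeds a power of $u$ near $0$ (van den Dries & Miller [8]). Thus $\Psi(u)>u^{L_0}$ for some $L_0$ and all small $u$.

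   Let $\delta=\sup|g_n|$, which we may assume positive, and fix a small $\kappa>0$. For large $n$, $\|g_n\|_{C^2}\le\delta^{1-\kappa}$. The function $(x,\theta)\mapsto\theta\cdot g_n(x)$ on $\mathcal N$ has maximum $\delta$ and Lipschitz constant at most $C\delta^{1-\kappa}$. Within distance $\delta^{2\kappa}$ of a maximizer we therefore find $(x,\theta)\in\mathcal N$ with
$$\theta\cdot g_n(x)\ge\delta/2,\qquad q(\theta)\ge\delta^{2\kappa L_0}.$$
If $\kappa$ is small enough in terms of $L$ and $L_0$, this direction satisfies (7) for large $n$, and (8) gives $\gamma\ge\delta/4$. By (10), eventually
$$d_H(\widehat{\mathcal M}_n,\mathcal M)\le\delta\le4v_n^{1+\tau}\le v_n.\qquad\Box$$

### 4.1 Convex bodies

We finish with a family in which our condition is exact. Let $\mathcal C$ consist of the uniform laws on $K$ and on $\partial K$, where $K$ ranges over the smooth convex bodies with positive Gauss curvature.

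**Theorem 4.2.** *A law $\mu\in\mathcal C$ is determined within $\mathcal C$ by $\mu*\rho$, whatever the unknown symmetric $\rho$, if and only if $K$ has no centre of symmetry. In that case, if $\partial K$ is analytic, the lopsided directions are dense, so part 2 of Theorem 4.1 applies.*

Proof: If $K$ has a centre, Example 3.1 shows after a translation that $K$ and $\partial K$ cannot be told apart.

Suppose that $K$ has no centre. Let $k(\theta)$ be the Gauss curvature at the point with outer normal $\theta$. Every direction is Morse, with two weights proportional to $k(\pm\theta)^{-1/2}$. By Minkowski's theorem [20], the function $k$ determines $K$ up to translation. Hence $k$ is not even, and $\mu$ is lopsided.

Now let $\mu*\rho=\mu'*\rho'$, with $\mu'\in\mathcal C$ and $\rho'$ symmetric. If $\mu'$ had a centre $x_0$, then $e^{-i\xi\cdot x_0}\varphi_\mu(\xi)$ would be real near the origin, hence everywhere, and $x_0$ would be a centre of $K$. So $\mu'$ is lopsided too. Theorem 3.1 gives equal supports, and therefore $\mu'=\mu$.

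Finally, if $\partial K$ is analytic, then $k(\theta)-k(-\theta)$ is a nonzero analytic function on the sphere, so it is nonzero on a dense set. $\Box$
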